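\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\I{{\mathcal I}}
\def\cL{{\mathcal L}}
\def\cR{{\mathcal R}}
\def\eps{\varepsilon}
\def\fd{{\mathfrak d}}
\def\fh{{\mathfrak h}}
\def\fn{{\mathfrak n}}
\def\fm{{\mathfrak m}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\spann}{\operatorname{span}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\Exp}{\operatorname{Exp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Lie Groups without Analytically Integrable\\ Left-Invariant Sub-Riemannian Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In every dimension $n\ge 4$ we construct a Lie group on which no left-invariant Riemannian or sub-Riemannian structure is Liouville integrable, or superintegrable, by real-analytic integrals on the cotangent bundle. For $n\ge5$ the group is nilpotent. The bound $4$ is sharp, and the bound $5$ is sharp among unimodular groups. All 4D groups with this property are found, as well as all nilpotent ones of dimension at most $5$. On these 4D groups, every analytic integral polynomial in momenta is a polynomial in the Hamiltonian and the right-invariant Hamiltonians.
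\end{abstract}

\section{Introduction}
Let $G$ be a connected $n$-dimensional Lie group with Lie algebra $L$. By a \emph{structure} on $G$ we mean a subspace $\Delta\subset L$ that generates $L$, together with an inner product on $\Delta$, both extended to $G$ by left translations. The rank of $\Delta$ is arbitrary, so Riemannian metrics are included among sub-Riemannian (SR) ones. Normal geodesics are described by the Hamiltonian $H$ on $T^*G$ equal to half the sum of squares of an orthonormal frame of $\Delta$.

A.~Mashtakov and Yu.~Sachkov \cite{MS} proved that every contact structure on a unimodular 3D Lie group is Liouville integrable and superintegrable, with integrals of degree at most two in momenta. They proposed 4D groups as the next case. Liouville integrability holds on all 3D groups \cite{Kr, BB}, and A.~Bolsinov and J.~Bao \cite{BB} traced it to the coadjoint orbits having dimension at most two. Integrability is also known for a family of Engel structures \cite{BM} and for Carnot structures of dimension at most five \cite{KVL}.

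Nonintegrable examples begin with the 6D group of R.~Montgomery, M.~Shapiro and A.~Stolin \cite{MSS}; see also \cite{Bu, LS}, and \cite{KVL} for integrals of bounded degree. These works treat particular structures or families of structures, and leave open whether another structure on the same group is integrable. L.~Butler \cite[Question 1.2]{Bu} asked this for the group of \cite{MSS}.

So one may ask how far even the weakest form of the theorem of \cite{MS} extends: up to what dimension does every group carry \emph{at least one} integrable structure? For analytic integrals, we show that the answer is $3$ in general and $4$ for unimodular groups. Theorem~\ref{th1} lists the 4D groups with no integrable structure. They form a one-parameter family, from which two values of the parameter are removed, and one further group. The theorem also determines all polynomial integrals of all structures on these groups (compare \cite[Problem 60]{BKM}). Theorem~\ref{th2} gives nilpotent examples in all dimensions $n\ge 5$. To our knowledge, groups with no integrable structure have not been exhibited before.

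Here is the definition we use. A structure is called \emph{integrable} if, for some $k\le n$, there are integrals $F_1=H,F_2,\dots,F_{2n-k}$, \emph{real-analytic on $T^*G$}, such that on an open dense set their differentials are independent and the matrix $(\{F_i,F_j\})$ has rank $2n-2k$. For $k=n$ this is Liouville integrability, and the case $k<n$ covers superintegrability. The integrals found in \cite{MS} are analytic, but the definitions there allow $C^\infty$ functions. Our negative results make no claim about integrals that are merely smooth.

\section{Right-invariant Hamiltonians and polynomial integrals}
Given a basis $f_i$ of $L$, let $h_i$ and $g_i$ be the left-invariant and right-invariant Hamiltonians, normalized as in \cite{MS}: $g_i=-h_i$ over the identity, each family has the same bracket table as the $f_i$, and $\{g_i,h_j\}=0$. Put $h=(h_i)$, $g=(g_i)$ and $\dot F=\{H,F\}$. The equations for $h\in L^*$ form the vertical subsystem.

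The source of positive results is the following observation from \cite{BB}.

\begin{lemma}\label{orb2}
If the coadjoint orbits of $G$ have dimension at most $2$, then $G$ has a Liouville integrable structure.
\end{lemma}
\begin{proof}
The abelian case is clear. Otherwise $L$ has index $n-2$. By Sadetov's theorem \cite{Sa}, the dual of any real Lie algebra carries $\frac12(\dim L+\operatorname{ind}L)$ independent polynomials in involution. Evaluate these $n-1$ polynomials at $g$, and add the Hamiltonian of a Riemannian metric that is not bi-invariant.
\end{proof}

Integrals lift to coverings, so in the proofs of negative results we take $G$ simply connected. Let $\I$ be the algebra of complex-valued real-analytic integrals on $T^*G$ that are polynomial in momenta. The Lie algebra $L$ acts on $\I$ by the derivations $\delta_i=\{g_i,\cdot\}$, which preserve degree. The next proof adapts an argument of \cite{KM}.

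\begin{lemma}\label{fin}
The elements of $\I$ of degree at most $d$ form a finite-dimensional space.
\end{lemma}
\begin{proof}
The exponential map $\Exp_{\Id}:T^*_{\Id}G\to G$ of a bracket-generating structure has regular points \cite{Ag}. By analyticity they are dense. Choose regular points $\lambda_1,\dots,\lambda_M$ at which no nonzero polynomial of degree at most $d$ vanishes simultaneously, and put $q_j=\Exp_{\Id}\lambda_j$. For $q$ near $\Id$ there are covectors $\lambda_j(q)\in T_q^*G$ close to $\lambda_j$ with $\Exp_q\lambda_j(q)=q_j$. An integral of degree at most $d$ that vanishes on the fibers over all $q_j$ vanishes at all $\lambda_j(q)$. Hence it vanishes on $T^*_qG$ for $q$ near $\Id$, and so everywhere.
\end{proof}

A common eigenvector of the $\delta_i$ in $\I$ has the form $\chi(q)P(h)$, where $\chi$ is a character of $G$ and $P$ is a polynomial. Since $\dot q=\sum H_{h_i}f_i$, we have
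\begin{equation}\label{darb}
\dot P=\Bigl(\sum_i k_iH_{h_i}\Bigr)P,
\end{equation}
where the complex linear form $f_i\mapsto k_i$ vanishes on $[L,L]$. Up to a common sign, the $k_i$ are the eigenvalues.

We will also need the standard slice lemma for locally nilpotent derivations.

\begin{lemma}\label{slice}
Let $\delta$ be a locally nilpotent derivation of a subalgebra of $\I$, and let $\delta S=c\ne0$, $\delta c=0$. Then for each $F$ in the subalgebra, some product $c^kF$ is a polynomial in $S$ with coefficients in $\ker\delta$.
\end{lemma}
\begin{proof}
If $\delta^{m+1}F=0$, then $\delta^m\bigl(c^mF-S^m\delta^mF/m!\bigr)=0$. Use induction on $m$.
\end{proof}

Denote by $K_\lambda\subset T_\lambda(T^*G)$ the common kernel of the differentials of all $F\in\I$.

\begin{lemma}\label{crit}
Suppose that the coadjoint orbits have dimension at most $4$, and that $\dim dh(K_\lambda)\ge3$ on an open dense set. Then the structure is not integrable.
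\end{lemma}
\begin{proof}
Let $F_1,\dots,F_{2n-k}$ be as in the definition of integrability. The rank condition says that the common kernel of the $dF_i$ is isotropic on an open dense set. Since $H$ is homogeneous, the terms of the Taylor expansion of $F_i$ in momenta belong to $\I$. So $K_\lambda$ lies in this kernel for $\lambda$ near the zero section.

The space $\ker dg\supset K_\lambda$ is spanned by the Hamiltonian fields of the $h_i$, whose symplectic products are $\{h_i,h_j\}$. Thus $dh$ maps it onto the tangent space of the coadjoint orbit, and sends isotropic subspaces to isotropic ones. The latter have dimension at most $2$, a contradiction.
\end{proof}

\section{The vertical subsystem on 4D groups}\label{sec:vert}
Consider the Lie algebras with basis $f_0,\dots,f_3$, brackets $[f_1,f_2]=f_3$, $[f_0,f_3]=f_3$, and
\begin{align*}
\fd_{4,a}:&\quad [f_0,f_1]=af_1,\quad [f_0,f_2]=bf_2,\qquad a\ge\tfrac12,\quad b=1-a,\\
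\fh_4:&\quad [f_0,f_1]=\tfrac12f_1,\quad [f_0,f_2]=f_1+\tfrac12f_2 .
\end{align*}
Brackets not listed are zero. In this section $L$ is $\fh_4$, or $\fd_{4,a}$ with $a>\frac12$. For $\fh_4$ we put $a=b=\frac12$.

\subsection{Normal form}
Let $N=\spann(f_1,f_2,f_3)$. Choose an orthonormal basis of $\Delta$ with all vectors but one in $N$. After scaling the metric, the remaining vector lies in $f_0+N$. Conjugation by an element of $\exp N$ brings it to the form $f_0+\mu f_2$, where $\mu=0$ unless $b=0$. We rename this vector $f_0$ and write $(p,x,y,z)=(h_0,h_1,h_2,h_3)$. Then
$$
E:=2H=p^2+Q(x,y,z),\qquad Q\ge0 .
$$
Since $\Delta$ generates $L$, the image of $\Delta\cap N$ in $N/\R f_3$ lies in no $\operatorname{ad}f_0$-invariant line. So the coefficient of $y^2$ in $Q$ is positive, and for $\fd_{4,a}$ so is that of $x^2$. For $\fd_{4,a}$ a diagonal automorphism gives
\begin{equation}\label{Q}
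Q=x^2+2\gamma xy+y^2+2z(r_1x+r_2y)+\kappa z^2 .
\end{equation}
Put $v=(x,y)$. Let $Av=(ax,by)$ for $\fd_{4,a}$, and $Av=(x/2,\,x+y/2)$ for $\fh_4$. The vertical subsystem is
\begin{equation}\label{vert}
\begin{aligned}
\dot x&=p\,(Av)_1-\mu pz-zH_y, &\qquad \dot z&=pz,\\
\dot y&=p\,(Av)_2+zH_x, & \dot p&=-(Av)_1H_x-(Av)_2H_y+\mu zH_x-zH_z .
\end{aligned}
\end{equation}

\subsection{Expansion at the invariant hyperplane $z=0$}
As in Poincar\'e's method of the small parameter, we expand integrals in powers of $z$ and look for an order at which the equations cannot be solved.

Let $Q_0(v)=Q(v,0)$, and let $Q_0(v,\eta)$ be the corresponding bilinear form. Define
$$
D=(Av)\cdot\partial_v+z\partial_z,\qquad \cL\varphi=(E-Q_0)D\varphi-\tfrac12(DQ_0)\varphi
$$
on functions of the independent variables $x,y,z,E$. A \emph{test curve} is a trajectory
$$
v=e^{\tau A}(X,Y),\qquad z=e^\tau,\qquad E=\mathrm{const}
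$$
of $D$ with generic $X,Y,E>0$.

Let $\cR=\C[x^{\pm1},y^{\pm1},E]$ for $\fd_{4,a}$, and $\cR=\C[x,y,E]$ for $\fh_4$. On a test curve, an element of $z^s\cR$, $s\in\C$, is a finite sum $\sum\pi_\nu(\tau)e^{\nu\tau}$. The $\pi_\nu$ are nonzero polynomials, and they are constants for $\fd_{4,a}$. We call the numbers $\nu$ the \emph{exponents}. They have a common imaginary part, and we order them by real parts. The exponents of $Q_0$ lie in $[2b,2a]$ and include both ends.

\begin{lemma}\label{expo}
The following holds on a test curve.
\begin{itemize}
\item[$(1)$] If $\varphi\in z^s\cR$ and all exponents of $\cL\varphi$ lie in $[2b,2a]$, then $\varphi$ is constant, and so $\cL\varphi=-\varphi\,Q_0(v,Av)$.
\item[$(2)$] If $\eta'=A\eta$, then the exponents of $Q_0(v,\eta)$ lie in $[2b,2a]$, and this function vanishes identically only for $\eta=0$.
\end{itemize}
\end{lemma}
\begin{proof}
(1) Let $\pi e^{\nu\tau}$ be the lowest term of $\varphi$. The lowest possible term of $\cL\varphi$ is
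$$
E(\pi'+\nu\pi)e^{\nu\tau},\qquad (E-Y^2)\nu\pi e^{\nu\tau},\qquad -(\nu+b)Y^2\pi e^{(\nu+2b)\tau}
$$
for $b>0$, $b=0$, $b<0$ respectively. In each case $\nu$ must be real and nonnegative, and $\pi$ must be constant if $\nu=0$. If the highest exponent $\nu$ of $\varphi$ were positive, then $\cL\varphi$ would have the exponent $\nu+2a>2a$, since the leading coefficient of that term is a nonzero multiple of $\nu+a$.

(2) Let $\eta(0)=(X_1,Y_1)$. For $\fd_{4,a}$,
$$
Q_0(v,\eta)=XX_1e^{2a\tau}+\gamma(XY_1+YX_1)e^\tau+YY_1e^{2b\tau},
$$
and the three exponents are distinct. For $\fh_4$ the function is $e^\tau$ times a polynomial in $\tau$. The coefficient of $\tau^2$ is a positive multiple of $X_1$. If $X_1=0$, the coefficient of $\tau$ is a positive multiple of $Y_1$.
\end{proof}

We eliminate $p^2$ by the relation $p^2=E-Q$ and work with formal series
\begin{equation}\label{ser}
F=\sum_{j\ge0}(R_j+pS_j),\qquad R_j,S_j\in z^{s+j}\cR .
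\end{equation}
We write $F=O(z^s)$, and say that $F$ has \emph{order} $s$ if $(R_0,S_0)\ne(0,0)$.

\begin{lemma}\label{key}
Let $F$ be a series \eqref{ser} with $\dot F=O(z^{s+1})$.
\begin{itemize}
\item[$(1)$] We have $S_0=0$ and $DR_0=0$. The term of order $s+1$ in $\dot F$ is
\begin{equation}\label{next}
\cL S_1+Q_0(v,\eta)+p\,(DR_1+\mu\eta_2),\qquad \eta=z\,(\partial_yR_0,-\partial_xR_0),
\end{equation}
and $D\eta=A\eta$.
\item[$(2)$] If $F$ has order $s$ and the part of \eqref{next} free of $p$ vanishes, then $s=0$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{vert}, the term of order $s$ in $\dot F$ is $\cL S_0+pDR_0$. Hence $DR_0=0$, and $S_0=0$ by Lemma~\ref{expo}. Now \eqref{next} follows from \eqref{vert}. Since $\operatorname{tr}A=1$, the field $D$ preserves the Poisson bracket $z\,\partial_x\wedge\partial_y$. The components of $\eta$ are the brackets of $x$ and $y$ with $R_0$, so $D\eta=A\eta$.

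In item (2), Lemma~\ref{expo} shows that on a test curve $S_1$ is constant and $\eta=S_1Av$. By the definition of $\eta$ we have $\eta\cdot\partial_vR_0=0$, and $\eta=0$ implies $\partial_vR_0=0$. In either case $(Av)\cdot\partial_vR_0=0$. Thus $0=DR_0=sR_0$ with $R_0\neq0$.
\end{proof}

\begin{lemma}\label{semi}
Every nonzero polynomial solution of \eqref{darb} has the form $z^{k_0}P_1$, where $k_0$ is a nonnegative integer and $P_1$ is a polynomial integral of \eqref{vert}. Moreover, $k_1=k_2=k_3=0$.
\end{lemma}
\begin{proof}
The vectors $f_1,f_3$ lie in $[L,L]$, and so does $f_2$ if $b\ne0$. Write $P=z^jP_1$ with $P_1$ not divisible by $z$. If $b=0$, system \eqref{vert} on $z=0$ is $\dot x=px$, $\dot y=0$, $\dot p=-x(x+\gamma y)$. Let $x^i$ be the highest power of $x$ dividing $P_1|_{z=0}$. Divide \eqref{darb} by $z^j$, put $z=0$, divide by $x^i$, and put $x=0$. This gives $(i+j)p=k_0p+k_2y$, so $k_2=0$ in this case too.

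Therefore $z^{-k_0}P$ is an integral of order $j-k_0$. By Lemma~\ref{key}, $k_0=j$.
\end{proof}

\subsection{Left-invariant integrals}
\begin{lemma}\label{main}
If system \eqref{vert} has a polynomial integral $P\notin\C[H]$, then $L=\fd_{4,2}$ and
\begin{equation}\label{F4}
2H=p^2+x^2+y^2+\tfrac14z^2 .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: the leading term.} By Lemma~\ref{key}, $P=R_0+O(z)$, where $R_0\in\C[x,y,E]$ and $DR_0=0$. If $R_0$ depended only on $E$, then $P-R_0$ would be a nonzero integral of positive order, contrary to Lemma~\ref{key}(2). So $D$ annihilates a nonconstant polynomial in $x,y$. This is impossible if both eigenvalues of $A$ are positive. Hence $L=\fd_{4,a}$ with $b\le0$, and
$$
R_0=\Phi(\sigma,E),\qquad \sigma=a\log y-b\log x,\qquad \Phi_\sigma\not\equiv0 .
$$
Here $\Phi$ is a finite combination, over $\C[E]$, of functions $e^{l\sigma}$ that are monomials in $x,y$.

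\emph{Step 2: a test.} Suppose that $J-\sigma$ is a series \eqref{ser} with $s=1$, and that
$$
\dot J=\Omega+p\,\widetilde\Omega+O(z^{m+1}),\qquad \Omega,\widetilde\Omega\in z^m\cR,\quad m\ge2,
$$
where the exponents of $\Omega$ lie in $[2b,2a]$. We claim that on a test curve there are constants $c_1,c_2$ such that
\begin{equation}\label{test}
\Omega=c_1(x^2+\gamma xy)+c_2(y^2+\gamma xy),\qquad
\text{the constant term of }\widetilde\Omega\text{ is }\mu c_2y .
\end{equation}
Indeed, $F=\Phi(J,E)-P$ is a series $O(z)$, and $\dot F=\Phi_\sigma(J,E)\dot J=O(z^m)$. By Lemma~\ref{key}(2), the order of $F$ cannot lie between $1$ and $m-2$. So we may apply Lemma~\ref{key}(1) with $s=m-1$. It shows that the expression \eqref{next} for this $F$ equals $\Phi_\sigma(\sigma,E)(\Omega+p\,\widetilde\Omega)$.

On a test curve $\Phi_\sigma$ is a nonzero constant. By Lemma~\ref{expo}, $S_1$ is constant and $\Phi_\sigma\Omega=Q_0(v,\eta-S_1Av)$. Since $A$ is diagonal, we can write $\eta-S_1Av=\Phi_\sigma\,(c_1x,c_2y)$. This gives \eqref{test}, because $DR_1$ has no constant term and $\mu b=0$.

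\emph{Step 3: order two.} Put $\eps=z/(xy)$. This function is constant on test curves. From \eqref{vert},
$$
\dot\sigma=\eps(axH_x+byH_y),\qquad \dot\eps=\eps^2(\mu py+yH_y-xH_x).
$$
For $J_1=\sigma+\eps p$ we get
$$
\dot J_1=\eps^2\bigl[xy(\mu H_x-H_z)+\mu p^2y+p(yH_y-xH_x)\bigr].
$$
Thus the test applies with $m=2$ and
$$
\Omega=\eps^2\bigl[\mu y(E-y^2)-(\mu\gamma+r_2)xy^2-r_1x^2y\bigr],\qquad \widetilde\Omega=\eps^2(y^2-x^2).
$$
If $b=0$, then $y$ is constant on test curves. The constant terms in \eqref{test} give $c_2y=\eps^2\mu(E-y^2)$ and $\eps^2y^2=\mu c_2y$. So $y^2=\mu^2(E-y^2)$ for generic $y,E$, which is absurd.

Hence $b<0$, $a>1$ and $\mu=0$. The exponents $1+a$, $1+b$ of $x^2y$, $xy^2$ lie in $(2b,2a)$ and differ from $1$. So \eqref{test} gives $r_1=r_2=0$.

\emph{Step 4: order three.} Put
$$
\alpha=x^2,\quad\beta=y^2,\quad\xi=xy,\qquad u=1/a,\quad w=1/b,\quad \rho=uw=u+w .
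$$
Now
\begin{gather*}
\dot\alpha=2ap\alpha-2\eps\xi(\xi+\gamma\alpha),\qquad
\dot\beta=2bp\beta+2\eps\xi(\xi+\gamma\beta),\\
\dot\eps=\eps^2(\beta-\alpha),\qquad \dot p=-a\alpha-\gamma\xi-b\beta-\kappa\eps^2\xi^2 .
\end{gather*}
For $J_2=J_1+\frac12\eps^2(u\alpha-w\beta)$ this gives
$$
\dot J_2=-\eps^3\bigl[u\alpha^2+w\beta^2+\kappa\xi^2+\gamma\xi(u\alpha+w\beta)\bigr].
$$
If $\varphi$ is a monomial in $x,y$ with exponent $\nu$, then $(\eps^mp\varphi)^{\cdot}=\eps^m\cL\varphi+O(z^{m+1})$, and
\begin{equation}\label{Lmon}
\cL\varphi=\bigl[\nu E-(\nu+a)\alpha-(2\nu+1)\gamma\xi-(\nu+b)\beta\bigr]\varphi .
\end{equation}
Take $J_3=J_2-\frac13\eps^3p\,(u^2\alpha+w^2\beta-\gamma u^2\xi)$. Then $\dot J_3=-\eps^3B_3+O(z^4)$, where
\begin{gather*}
B_3=\tfrac23E(u\alpha+w\beta)-\tfrac13\gamma u^2E\xi+(\kappa-\kappa_*+\gamma^2u^2)\xi^2+\tfrac13\gamma(1+b)(u^2-w^2)\xi\beta,\\
\kappa_*=\tfrac13(u+u^2+w+w^2)=\tfrac13(\rho^2-\rho).
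\end{gather*}
The exponents $2a,2b,1,2,1+2b$ of these monomials are distinct and lie in $[2b,2a]$. Comparing the coefficients of $\alpha,\beta,\xi$ in \eqref{test}, we get $2\gamma\rho=-\gamma u^2$, that is, $\gamma(a+1)=0$. So $\gamma=0$. The coefficient of $\xi^2$ then gives $\kappa=\kappa_*$.

\emph{Step 5: order five.} One Hamiltonian is left for each $a>1$. For $\varphi=\alpha^i\beta^j$ put $\nu=2(ai+bj)$ and $T=(2j-m)\alpha+(m-2i)\beta$. We have the exact formulas
\begin{align*}
(\eps^m\varphi)^{\cdot}&=\eps^m\nu p\varphi+\eps^{m+1}T\varphi,\\
(\eps^mp\varphi)^{\cdot}&=\eps^m\cL\varphi+\eps^{m+1}pT\varphi-\eps^{m+2}\kappa(\nu+1)\alpha\beta\varphi .
\end{align*}
Apply them to
\begin{align*}
J_4=J_3&+\eps^4\bigl[\tfrac14(w^3\beta^2-u^3\alpha^2)+\tfrac16(u^2-w^2)\alpha\beta\bigr]\\
&+E\bigl[\tfrac13(w-u)\eps^2-\tfrac23\rho\,\eps^3p-\rho\,\eps^4(u\alpha-w\beta)\bigr].
\end{align*}
The terms with $\eps^3$ and $\eps^4$ cancel, and $\dot J_4=\eps^5B_5$, where
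\begin{align*}
B_5={}&u^3\alpha^3+w^3\beta^3+\tfrac13\kappa\alpha\beta\bigl[(2u+u^2)\alpha+(2w+w^2)\beta\bigr]+\tfrac13(u^2-w^2)\alpha\beta(\beta-\alpha)\\
&+E\bigl[4\rho(u\alpha^2+w\beta^2)+(\tfrac23\rho\kappa-2\rho^2)\alpha\beta\bigr].
\end{align*}
By adding terms $\eps^5p\varphi$ to $J_4$ we may change $B_5$ by any $\cL\varphi$, $\varphi\in\cR$. Write $\equiv$ for equality modulo such terms and modulo $\C[E]\alpha+\C[E]\beta$. Formula \eqref{Lmon} for $\varphi=\alpha,\alpha^2,\alpha\beta$ gives
\begin{gather*}
\alpha^2\equiv-\tfrac13(1+u)\alpha\beta,\qquad
\alpha^3\equiv\tfrac45E\alpha^2-\tfrac15(3+u)\alpha^2\beta,\\
(2+a)\alpha^2\beta+(2+b)\alpha\beta^2\equiv2E\alpha\beta .
\end{gather*}
The first two relations also hold with $(\alpha,u)$ and $(\beta,w)$ interchanged. These four relations yield $B_5\equiv M_1\alpha^2\beta+M_2\alpha\beta^2+M_0E\alpha\beta$, where
\begin{align*}
M_1&=-\tfrac15u^3(3+u)+\tfrac13\kappa(2u+u^2)-\tfrac13(u^2-w^2),\\
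M_0&=-\tfrac4{15}(u^3+u^4+w^3+w^4)-\tfrac{10}3\rho\kappa-2\rho^2,
\end{align*}
and $M_2$ is $M_1$ with $u,w$ interchanged. Eliminate $\alpha^2\beta$ by the remaining relation. The exponents $2+2b$ and $2$ of $\alpha\beta^2$ and $\alpha\beta$ are distinct and lie in $(2b,2a)$. Hence \eqref{test}, with $\gamma=0$, requires
\begin{equation}\label{two}
(2+b)M_1-(2+a)M_2=0,\qquad M_0+\frac{2M_1}{2+a}=0 .
\end{equation}
The quotient $(u^j-w^j)/(u-w)$ equals $\rho$, $\rho^2-\rho$, $\rho^3-2\rho^2$ for $j=2,3,4$. Using $2+b=3-1/u$ and $2+a=3-1/w$, we find
\begin{align*}
\frac{(2+b)M_1-(2+a)M_2}{u-w}
&=-\frac{3\rho^3+2\rho^2-11\rho}5+\frac{(\rho^2-\rho)(3\rho+5)}9-\frac{5\rho}3\\
&=-\frac{\rho(2\rho+1)(6\rho+1)}{45}.
\end{align*}
Since $\rho=1/(a(1-a))$, this leaves $a=2$ and $a=3$. For $a=3$,
$$
\kappa=\frac7{108},\qquad M_1=\frac{28}{729},\qquad M_0=-\frac{13}{810},\qquad M_0+\frac25M_1=-\frac1{1458},
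$$
which violates \eqref{two}. So $a=2$ and $\kappa=\kappa_*=\frac14$.
\end{proof}

\section{Integrability on 4D groups}
\begin{theorem}\label{th1}
Let $G$ be a connected 4D Lie group. Integrability is understood with real-analytic integrals on $T^*G$.
\begin{itemize}
\item[$(1)$] Let $L=\fh_4$, or $L=\fd_{4,a}$ with $a>\frac12$, $a\ne2$. Then every structure on $G$ satisfies
\begin{equation}\label{alg}
\I=\C[H,g_0,g_1,g_2,g_3]
\end{equation}
and is not integrable.
\item[$(2)$] Let $L=\fd_{4,2}$. Up to automorphisms of $L$ and constant factors, exactly one structure on $G$ is integrable. It is the Riemannian metric \eqref{F4}, and it is Liouville integrable. All other structures satisfy \eqref{alg}.
\item[$(3)$] For any other $L$, the group $G$ has a Liouville integrable structure.
\end{itemize}
\end{theorem}
\begin{proof}
We first prove the negative statements in items (1) and (2). Bring the structure to the normal form of Section~\ref{sec:vert}, and exclude the case \eqref{F4} on $\fd_{4,2}$. Let $\theta:G\to\R$ be the homomorphism with $d\theta(f_0)=1$ and $d\theta(N)=0$. Then $\dot\theta=p$ and $g_3=-e^{-\theta}z$. By Lemmas~\ref{semi} and~\ref{main}, the common eigenvectors of $L$ in $\I$ are the functions $g_3^kP_1(H)$, where $k\ge0$ is an integer and $P_1$ is a polynomial.

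Consider the $L$-invariant subalgebras
$$
\I_1=\I\cap\ker\delta_3,\qquad \I_2=\I_1\cap\ker\delta_1,\qquad \I_3=\I_2\cap\ker\delta_2 .
$$
By Lemma~\ref{fin} and Lie's theorem, elements of $[L,L]$ act locally nilpotently on $\I$. This covers $\delta_3$ and $\delta_1$, and also $\delta_2$ if $b\ne0$. If $b=0$, then $L$ acts on $\I_2$ through an abelian quotient. Each eigenvalue of $\delta_2$ on $\I_2$ is then attained on a common eigenvector, and so it is zero. Thus $\delta_2$ is always locally nilpotent on $\I_2$.

Elements of $\I_3$ are functions of $\theta$ and $h$, and $\delta_0$ acts on them as $-\partial_\theta$. If $\delta_0$ had a Jordan block, there would be an integral $e^{-k\theta}(P+\theta z^kP_1(H))$ with polynomials $P(h)$ and $P_1\ne0$. Then
$$
(z^{-k}P)^{\cdot}=-pP_1(H).
$$
By Lemma~\ref{key}(2), the order of $z^{-k}P$ cannot be negative, so this function is a polynomial. Its derivative therefore vanishes on the line of equilibria $x=y=z=0$, whereas $pP_1(H)$ does not. Hence $\delta_0$ is diagonalizable on $\I_3$, and $\I_3=\C[H,g_3]$.

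We have $\delta_3g_0=-g_3$, $\delta_1g_2=g_3$ and $\delta_2g_1=-g_3$. Apply Lemma~\ref{slice} to $\I$, $\I_1$, $\I_2$ in turn. For each $F\in\I$ we get $g_3^kF=\Psi(H,g_0,g_1,g_2,g_3)$ with a polynomial $\Psi$. On the hypersurface $g_3=0$, that is $z=0$, the functions $H,g_0,g_1,g_2$ are independent, because $H$ is not constant on generic coadjoint orbits in $z=0$. So $\Psi$ is divisible by $g_3$ whenever $k>0$. This proves \eqref{alg}.

The coadjoint orbits in $z\ne0$ are open. By \eqref{alg}, at a generic point $dh(K_\lambda)$ is the 3-dimensional space $\ker dH\subset L^*$. By Lemma~\ref{crit}, the structure is not integrable.

Now we prove the positive statements. By Lemma~\ref{orb2} we may assume that $L$ has an open coadjoint orbit. By \cite[Section 2.2 and Corollary 2.5]{Ov1}, the 4D Lie algebras with this property are $\aff(\R)^2$, $\aff(\C)$, $\fh_4$, $\fd_{4,a}$, and the family
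$$
[f_1,f_2]=[f_0,f_3]=f_3,\quad [f_0,f_1]=\tfrac12f_1-\omega f_2,\quad [f_0,f_2]=\omega f_1+\tfrac12f_2 .
$$
The value $\omega=0$ gives $\fd_{4,1/2}$. In all these cases $(h,g)$ are local coordinates on an open dense subset of $T^*G$. We complete $H$ to four independent integrals in involution as follows.
\begin{itemize}
\item For $\aff(\R)^2$, with $[f_0,f_1]=f_1$, $[f_2,f_3]=f_3$, take $2H=\sum h_i^2$ and the integrals $h_0^2+h_1^2$, $g_1$, $g_3$.
\item For $\aff(\C)$, with $[f_0,f_2]=-[f_1,f_3]=f_2$, $[f_0,f_3]=[f_1,f_2]=f_3$, take $2H=\sum h_i^2$ and the integrals $h_1$, $g_2$, $g_3$.
\item For the family with parameter $\omega$, take $2H=\sum h_i^2$ and the integrals $(x^2+y^2)g_3/z$, $g_1$, $g_3$. Here $(x^2+y^2)^{\cdot}=p(x^2+y^2)$, $\dot z=pz$, and $g_3/z$ is an analytic function on $G$.
\item For $\fd_{4,2}$ with the Hamiltonian \eqref{F4}, the vertical subsystem is
$$
\dot x=2px-yz,\quad \dot y=-py+xz,\quad\dot z=pz,\quad\dot p=y^2-2x^2-\tfrac14z^2 .
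$$
Take the integrals $xy^2+pyz-\frac14xz^2$, $g_1$, $g_3$.\qedhere
\end{itemize}
\end{proof}

\section{Integrability on nilpotent groups}
The groups in item (1) of Theorem~\ref{th1} are not unimodular. Unimodular examples appear one dimension higher. Consider the nilpotent Lie algebras
\begin{align*}
\fn_n\ (n\ge5):&\quad [f_1,f_i]=f_{i+1}\quad(2\le i\le n-1),\qquad [f_2,f_3]=f_n,\\
\fm\ (n=5):&\quad [f_1,f_2]=f_3,\qquad [f_1,f_3]=[f_2,f_4]=f_5 .
\end{align*}

\begin{theorem}\label{th2}
Let $G$ be a connected Lie group. Integrability is understood with real-analytic integrals on $T^*G$.
\begin{itemize}
\item[$(1)$] If $L=\fn_n$, $n\ge5$, or $L=\fm$, then no structure on $G$ is integrable.
\item[$(2)$] If $L$ is any other nilpotent Lie algebra of dimension at most $5$, then $G$ has a Liouville integrable structure.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Coordinates and weights.} The function $h_n$ is a Casimir. By homogeneity it suffices to study polynomials on the hyperplane $h_n=1$. For $\fn_n$ put $d=n-2$ and
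$$
h_1=p,\qquad h_{2+j}=\partial_x^j\Pi\quad(0\le j<d),\qquad \Pi=\frac{x^d}{d!}+\sum_{i=2}^{d-2}c_ix^i+\beta x+\alpha .
$$
For $\fm$ put $d=2$ and
$$
h_1=p,\qquad h_2=\Pi=\tfrac12x^2+\alpha,\qquad h_3=x,\qquad h_4=\beta .
$$
Both changes of variables are polynomial and have polynomial inverses. The Poisson bracket becomes $\{\,,\}_1+\{\,,\}_2$, where $\{p,x\}_1=1$, $\{\alpha,\beta\}_2=1$, and the $c_i$ are Casimirs. So generic coadjoint orbits have dimension $4$.

Give $x$ weight $1$, give $p$ and $\alpha$ weight $d$, and give $c_i$ weight $d-i$. The weight of $\beta$ is $d-1$ for $\fn_n$ and $2$ for $\fm$. The first bracket lowers weight by $d+1$, and the second lowers it by more.

The $h_i$ of weight $d$ correspond to a basis of $L/[L,L]$, and the other $h_i$ have smaller weight. Since $\Delta$ projects onto $L/[L,L]$, the part $H_0$ of $H$ of top weight $2d$ is a positive definite form in the $h_i$ of weight $d$. After scaling $H$ and completing squares,
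$$
E_0:=2H_0=\tilde p^{\,2}+U,\qquad
U=\begin{cases}l\,\Pi^2&\text{for }\fn_n,\\ l\,(\Pi+\gamma\beta)^2+l'\beta^2&\text{for }\fm,\end{cases}
$$
where $l,l'>0$, $\gamma\in\R$, and $\tilde p-p$ does not depend on $p$.

\emph{Left-invariant integrals.} Every polynomial is uniquely of the form $R+\tilde pS$ with $R,S\in\C[x,\alpha,\beta,c,E_0]$. We call $R$ its even part. We have
\begin{equation}\label{nilL}
\{H_0,R+\tilde pS\}_1=(E_0-U)S_x-\tfrac12U_xS+\tilde pR_x .
\end{equation}
If $S\ne0$, the even part of \eqref{nilL} has degree exactly $\deg_xS+2d-1$ in $x$. In particular, the kernel of $\{H_0,\cdot\}_1$ is $\C[\alpha,\beta,c,H_0]$.

Let $P$ be a polynomial integral of the vertical subsystem. By induction on weight, write $P=\Phi(\alpha,\beta,c,H)+P'$, where either $P'=0$ or the top-weight part $P_0'$ of $P'$ is not in this kernel. The monomials of $\Phi$ free of $\alpha,\beta$ are integrals, and we subtract them from $P$. Suppose that $\Phi$ is still nonzero, and let $\Phi_0$ be its top-weight part. We have $\{H,\Phi\}=H_\alpha\Phi_\beta-H_\beta\Phi_\alpha$. The component of this bracket of highest possible weight has the even part
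\begin{equation}\label{even}
\tfrac12\bigl(U_\alpha\,\partial_\beta\Phi_0-U_\beta\,\partial_\alpha\Phi_0\bigr).
\end{equation}
For $\fn_n$ we have $U_\alpha=2l\Pi$ and $U_\beta=xU_\alpha$. For $\fm$ we have $U_\alpha=2l(\Pi+\gamma\beta)$ and $U_\beta=\gamma U_\alpha+2l'\beta$. In both cases $U_\alpha,U_\beta$ are linearly independent polynomials in $x$ of degree at most $2d-2$. So \eqref{even} is nonzero and has degree at most $2d-2$ in $x$.

On the other hand, $\{H,\Phi\}=-\{H,P'\}$. So $P'\ne0$, and \eqref{even} is the even part of $-\{H_0,P'_0\}_1$. By \eqref{nilL}, it is then zero or has degree at least $2d-1$. This contradiction shows that $\Phi=0$, and hence $P'=0$. Thus the left-invariant elements of $\I$ are functions of $H$ and the Casimirs. At a generic point, their differentials vanish on the 3-dimensional tangent space $V$ to the level of $H$ in the coadjoint orbit.

\emph{All integrals.} If some $k_i$ in \eqref{darb} is nonzero, the right-hand side has top weight greater by $d$ than that of $P$, because $H_0$ is nondegenerate. But $\{H,\cdot\}$ raises weight by at most $d-1$. So all $k_i$ vanish. Every weight of a nilpotent Lie algebra in a finite-dimensional module is attained on a common eigenvector. By Lemma~\ref{fin}, $L$ therefore acts locally nilpotently on $\I$.

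Renumber the basis so that $f_1,\dots,f_i$ span an ideal for each $i$. Let $\I_0=\I$ and $\I_i=\I_{i-1}\cap\ker\delta_i$. For each $i$ such that $\delta_i\ne0$ on $\I_{i-1}$, choose $S_i\in\I_{i-1}$ with $\delta_iS_i\ne0$ and $\delta_i^2S_i=0$. By Lemma~\ref{slice}, at a generic point the differentials of $\I$ are spanned by the $dS_i$ and the differentials of the left-invariant integrals $\I_n$.

Take a complexified tangent vector $\zeta$ with $dh(\zeta)\in V$. The matrix $(\delta_jS_i)$, taken over the chosen indices, is triangular and generically invertible. So we can add to $\zeta$ a combination of the Hamiltonian fields of the $g_j$ such that all $dS_i$ vanish on the sum. This does not change $dh(\zeta)$. Hence $dh(K_\lambda)\supset V$, and item (1) follows from Lemma~\ref{crit}.

\emph{Item $(2)$.} We use the list of nilpotent Lie algebras in \cite{dG}, where $\fm=L_{5,5}$ and $\fn_5=L_{5,6}$. Each other algebra of dimension at most $5$ has an abelian ideal of codimension $1$, or has a center of codimension at most $3$, or is the Heisenberg algebra $[f_1,f_2]=[f_3,f_4]=f_5$. In the first two cases Lemma~\ref{orb2} applies. In the last case take $2H=h_1^2+\dots+h_4^2$ and the integrals $h_1^2+h_2^2$, $g_1$, $g_3$, $g_5$.
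\end{proof}

G.~Ovando \cite[Theorem 5.1]{Ov2} states that every nilpotent Lie algebra of step $2$ or $3$ and dimension at most $5$ has a Liouville integrable left-invariant metric. Item (2) agrees with this statement. For the 3-step algebra $\fm$, however, item (1) shows that it cannot hold with integrals analytic on $T^*G$.

\section{Conclusion}
For real-analytic integrals on $T^*G$, the limits of the theorem of \cite{MS} are as follows.
\begin{itemize}
\item Every group of dimension at most $3$, and every unimodular group of dimension $4$, has a Liouville integrable structure.
\item A 4D group has no integrable structure exactly when its Lie algebra is $\fh_4$, or $\fd_{4,a}$ with $a\ne\frac12,2$. On these groups the five evident integrals $H,g_0,\dots,g_3$ generate all polynomial ones.
\item In every dimension $n\ge5$ there is a nilpotent group with no integrable structure. For $\fn_5$ and $\fm$ the distribution $\spann(f_1,\dots,f_4)$ is contact. So in the unimodular contact setting of \cite{MS}, the next possible dimension already contains groups on which every structure is nonintegrable.
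\end{itemize}
We have not classified the non-nilpotent 5D groups with this property. We also do not know whether some Lie group has no structure integrable by $C^\infty$ functions independent on an open dense set.

\begin{thebibliography}{99}
\bibitem{Ag} A.~Agrachev, Any sub-Riemannian metric has points of smoothness, Dokl. Math. 79 (2009), 45--47.
\bibitem{BM} I.~Beschastnyi, A.~Medvedev, Left-invariant sub-Riemannian Engel structures: abnormal geodesics and integrability, arXiv:1611.03634.
\bibitem{BB} A.~Bolsinov, J.~Bao, A note about integrable systems on low-dimensional Lie groups and Lie algebras, Regul. Chaotic Dyn. 24 (2019), 266--280.
\bibitem{BKM} A.~Bolsinov, A.~Konyaev, V.~Matveev, Research problems on relations of integrable systems, Liouville foliations, and Nijenhuis geometry, arXiv:2611.39065.
\bibitem{Bu} L.~Butler, Positive-entropy Hamiltonian systems on nilmanifolds via scattering, arXiv:1402.2122.
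\bibitem{dG} W.~de Graaf, Classification of 6-dimensional nilpotent Lie algebras over fields of characteristic not 2, J. Algebra 309 (2007), 640--653.
\bibitem{Kr} B.~Kruglikov, Examples of integrable sub-Riemannian geodesic flows, arXiv:math/0105128.
\bibitem{KM} B.~Kruglikov, V.~Matveev, The geodesic flow of a generic metric does not admit nontrivial integrals polynomial in momenta, Nonlinearity 29 (2016), 1755--1768.
\bibitem{KVL} B.~Kruglikov, A.~Vollmer, G.~Lukes-Gerakopoulos, On integrability of certain rank 2 sub-Riemannian structures, arXiv:1507.03082.
\bibitem{LS} L.~Lokutsievskii, Yu.~Sachkov, Liouville integrability of sub-Riemannian problems on Carnot groups of step 4 or greater, Sb. Math. 209 (2018), 672--713.
\bibitem{MS} A.~Mashtakov, Yu.~Sachkov, Superintegrability of sub-Riemannian problems on unimodular 3D Lie groups, arXiv:1405.1716.
\bibitem{MSS} R.~Montgomery, M.~Shapiro, A.~Stolin, A nonintegrable sub-Riemannian geodesic flow on a Carnot group, J. Dynam. Control Systems 3 (1997), 519--530.
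\bibitem{Ov1} G.~Ovando, Four dimensional symplectic Lie algebras, arXiv:math/0407501.
\bibitem{Ov2} G.~Ovando, First integrals on step-two and step-three nilpotent Lie groups, arXiv:2004.08493.
\bibitem{Sa} S.~Sadetov, A proof of the Mishchenko--Fomenko conjecture, Dokl. Math. 70 (2004), no.~1.
\end{thebibliography}

\end{document}
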